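# Optimal complexity exponents of Riemannian subspace descent methods for smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the dimension of the search subspaces limits the number of steps needed to reach a point with $\|\operatorname{grad}f\|\le\epsilon$. The objective is $C^\infty$, the manifold is compact of dimension $d$, and each step lies in a freely chosen tangent subspace of dimension at most $n<d$. For methods that obtain a sufficient decrease and never cross a ridge above the current function value, the optimal worst-case exponent of $1/\epsilon$ is $1/(2n+1)$. If the steps only have to stay in the initial sublevel set, it is $1/(2n+2)$. For line searches these exponents are $1/3$ and $1/4$. On $\mathbb R^d$ with $d\ge n+2$, for bounded functions with bounded derivatives, the first exponent becomes $(2n+2)/(2n+1)$. The lower bounds allow complete knowledge of $f$. The upper bounds match them up to a factor $\epsilon^{-\eta}$, for every $\eta>0$, and come from a theoretical Hessian-free algorithm whose constants depend on $d$ and $\eta$.

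**Keywords** Subspace method · Riemannian optimization · Iteration complexity · Line search · Semialgebraic set

## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal M, \tag{1.1}$$

where $\mathcal M$ is a compact Riemannian manifold of dimension $d$. A subspace method replaces (1.1), at each iterate, by a problem on a small subspace of the tangent space. Line searches use one dimension, and several classical Euclidean methods use two [6,19]. Wei and Yang [17] proposed a limited-memory SR1 trust region method on compact manifolds. Its subspace is spanned by the gradient and $m$ correction pairs, and so has dimension at most $2m+1$.

Their convergence analysis does not say what is gained by enlarging the subspace. Neither do the standard complexity bounds. Riemannian gradient descent and the full-space trust region method both need $O(\epsilon^{-2})$ iterations [5], while cubic regularization needs $O(\epsilon^{-3/2})$ [2]. In Euclidean space, regularized models of order $p$ give $O(\epsilon^{-(p+1)/p})$ [4], which is optimal in high dimension for functions with a Lipschitz $p$th derivative [7]. For a fixed function, $O$ can be replaced by $o$ in the Euclidean bounds [8]. For definable functions with bounded gradient trajectories, gradient descent needs $o(\epsilon^{-1})$ iterations [13]. Slow trajectories for exact subspace methods with prescribed kinds of memory are constructed in [15].

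We ask how many steps are needed when the subspaces are chosen as well as possible. The question requires a restriction, since one straight step could otherwise lead to a global minimizer. We require that a step does not pass over a ridge of $f$. Jarre [12] studied this model for lines and proved a lower bound, exponential in $d$, on the number of segments of a descent path for one quartic polynomial. A related count of segments is used for interior point methods in [3].

We find the dependence on $\epsilon$ for every subspace dimension $n$. The two classes of methods in the table are specified in Definition 2.2.

| Setting, with $f\in C^\infty$ and $d$ fixed | Steps | Optimal exponent of $1/\epsilon$ |
|---|---|---|
| compact $\mathcal M$, $n<d$ | descent | $1/(2n+1)$ |
| compact $\mathcal M$, $n<d$ | confined to the initial sublevel set | $1/(2n+2)$ |
| $\mathbb R^d$, $n\le d-2$, $f$ and its derivatives bounded | descent | $(2n+2)/(2n+1)$ |

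The last exponent is that of regularization of order $p=2n+1$. It is therefore an order barrier: further derivatives cannot improve the exponent of a descent method with $n$-dimensional subspaces.

The lower bounds use twisted versions of Rosenbrock's valley [16]. The main point is the upper bound, which shows that no smooth function is essentially worse than such a valley, however degenerate it is. We approximate $f$ by polynomials and consider the points that admit no good step. If these points had many different function values, they would contain a regular descending curve, and that curve would supply a good step. The few remaining values are crossed by recursion.

Several ingredients are borrowed. Counting values through local polynomial approximation is Yomdin's method [18]. Definable curves through points of small gradient appear in Kurdyka's work [14]. The derivative estimate in Lemma 2.1 is a device familiar from the Yomdin–Gromov lemma [11], and the order (3.2) is that of Ekeland's principle [9].

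Section 2 gives the definitions, and Sect. 3 describes the algorithm. Section 4 proves the upper and lower bounds. Section 5 discusses consequences and limitations.

## 2 Notations and definitions

Except in Sect. 4.3, $\mathcal M$ is a smooth compact Riemannian manifold without boundary. We fix a smooth retraction $R$, so that $R_x(0)=x$ and $\mathrm DR_x(0)=\mathbf{id}$ [1]. The symbol $R_x^{-1}$ denotes the local inverse near $x$. A point is *$\epsilon$-stationary* if $\|\operatorname{grad}f(x)\|\le\epsilon$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\epsilon$.

**Definition 2.1** An *$n$-step* from $x$ to $x'$ consists of a subspace $\mathcal S\subset T_x\mathcal M$ with $\dim\mathcal S\le n$ and a continuous path $\xi:[0,1]\to\mathcal S$ such that $\xi(0)=0$ and $R_x(\xi(1))=x'$. The curve $R_x\circ\xi$ is its *track*. A *run* of length $N$ is a sequence $x_0,\dots,x_N$ joined by $n$-steps $(\mathcal S_k,\xi_k)$.

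For a run, we write

$$g_k=\operatorname{grad}f(x_k),\qquad \delta_k=f(x_k)-f(x_{k+1}),\qquad \Delta_k=\max_t\|\xi_k(t)\|.$$

**Definition 2.2** A run is *confined* if all its tracks lie in $\{f\le f(x_0)\}$. It is a *descent run* with parameter $\tau\in(0,1]$ if, for each $k$, the $k$th track lies in $\{f\le f(x_k)\}$ and at least one of the following holds.

- **(D1)** $\delta_k\ge\tau\|g_k\|\min\{\|g_k\|,\Delta_k\}$.
- **(D2)** $\delta_k\ge\tau\big(f(x_k)-\inf_{\mathcal C_k}f\circ R_{x_k}\big)$, where $\mathcal C_k$ is the connected component of $0$ in $\{s\in\mathcal S_k:f(R_{x_k}(s))\le f(x_k)\}$.
- **(D3)** $\dim\mathcal S_k=1$ and $f$ is nonincreasing along the track.

Condition (D1) is the Cauchy decrease of trust region methods. Condition (D2) covers exact or approximate minimization over the accessible part of any subspace. Condition (D3) covers every line search that stops before $f$ starts to increase. Confined runs may be nonmonotone, in the spirit of [10]. No rule is imposed on the choice of $\mathcal S_k$.

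We need one consequence of real algebraic geometry. A *semialgebraic family* is described by one fixed first-order formula in polynomial inequalities, with arbitrary real parameters.

**Lemma 2.1** *Fix $q\ge1$ and a semialgebraic family of pairs $(B,P)$, where $B\subset\mathbb R^d$ is bounded and $P$ is a polynomial. There is a constant $C$, depending only on the family and on $q$, with the following property.*

*The set $P(B)$ is a union of at most $C$ points and open intervals. On each such interval $I$ there is a $C^{q+2}$ map $\theta:I\to B$ with $P(\theta(v))=v$. On the middle third of $I$,*

$$\|\theta^{(i)}\|\le\frac{C\operatorname{diam}B}{|I|^i}\quad(1\le i\le q+1),\qquad \|(\nabla P\circ\theta)'\|\le\frac{C\sup_B\|\nabla P\|}{|I|}. \tag{2.1}$$

*Proof* We use three standard facts [20, Chapters 3, 6 and 7]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is piecewise $C^{q+2}$, with semialgebraic derivatives. In a semialgebraic family of subsets of $\mathbb R$, the number of components is uniformly bounded.

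Select $\theta(v)\in B\cap P^{-1}(v)$, semialgebraically in $v$ and the parameters. We can then split $P(B)$ into at most $C$ points and open intervals such that, on each interval, $\theta$ is $C^{q+2}$ and every coordinate $w$ of $\theta$ or $\nabla P\circ\theta$ has derivatives $w',\dots,w^{(q+2)}$ of constant sign.

For $1\le i\le q+1$, the function $|w^{(i)}|$ is then monotone. Integrating on the side of $v$ where it is larger gives

$$b\,|w^{(i)}(v)|\le\operatorname{osc}_{[v-b,v+b]}w^{(i-1)}\quad\text{whenever }[v-b,v+b]\subset I.$$

Successive applications with $b=|I|/(4(q+1))$ give (2.1). □

## 3 The Riemannian subspace method

Fix $n\ge1$ and $\eta>0$, and choose

$$\alpha\in\Big\{\frac1{2n+1},\frac1{2n+2}\Big\}.$$

Take integers

$$q=10(n+1),\qquad J\ge\max\{2,4/\eta\},\qquad r\ge2+\max\{q,30Jd/\eta\}. \tag{3.1}$$

**Assumption 3.1** The function $f$ is $C^r$, and $\|f\|_{C^r}\le\Lambda$.

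In this section and in Sect. 4.1, constants depend only on $\mathcal M,R,n,J,r,\Lambda$. The tolerance $\epsilon$ is smaller than a threshold depending on the same data.

### 3.1 Gradient steps and polynomial models

Fix a smooth embedding $\iota$ of $\mathcal M$ in a Euclidean space, and put $\rho(x,y)=\|\iota(x)-\iota(y)\|$. Scale $\iota$ so that $\rho(x,R_x(s))\le\|s\|$ for $\|s\|\le1$. Define the transitive relation

$$y\preceq x\quad\Longleftrightarrow\quad f(y)+\tfrac\epsilon4\rho(x,y)\le f(x). \tag{3.2}$$

Let $L\ge1$ bound $\|\operatorname{grad}f\|$ and the Hessians of all the functions $f\circ R_x$ on their unit balls. With $g=\operatorname{grad}f(x)$, the *gradient step* is the straight step to $G(x)=R_x(-g/L)$. The function $f$ is nonincreasing along its track, and

$$f(x)-f(G(x))\ge\frac{\|g\|^2}{2L}. \tag{3.3}$$

If $\|g\|>\epsilon$, it follows that

$$f(G(x))+\tfrac\epsilon4\rho(x,G(x))\le f(x)-\frac{\epsilon^2}{4L}. \tag{3.4}$$

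Choose finitely many charts $\psi:(-3,3)^d\to\mathcal M$ such that the images of $[-1,1]^d$ cover $\mathcal M$. Divide $[-1,1]^d$ into cubes $Q$ of side

$$h=1/\lceil\epsilon^{-5/(r-2)}\rceil.$$

A pair $(\psi,Q)$ is called a *cell*. There are at most $Ch^{-d}$ cells.

For each cell, let $P$ and $\Pi$ be the polynomials of degree at most $r-1$ that interpolate $F=f\circ\psi$ and $\iota\circ\psi$ at a scaled copy in $Q$ of a fixed unisolvent set. On the concentric cube $3Q$, the interpolation errors in derivatives of order $i\le3$ are $O(h^{r-i})$. In particular,

$$\|F-P\|_{C^2(3Q)}+\|\iota\circ\psi-\Pi\|_{C^0(3Q)}\le C\epsilon^5,\qquad \|P\|_{C^3(3Q)}\le C. \tag{3.5}$$

### 3.2 The choice of the subspace

Set

$$\sigma=\epsilon^{1/J},\qquad \lambda=\sigma\epsilon^\alpha,\qquad D_j=\sigma^j\quad(0\le j\le3J).$$

At level $j$, the algorithm starts from a point $a$ and tries to lower $f$ by $D_j$. For $j<3J$, write

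$$D=D_j,\qquad D'=D_{j+1},\qquad \omega=\lambda D',\qquad \varrho=\min\{1,D/\epsilon\}.$$

For small $\epsilon$, the choices (3.1) give

$$\omega\ge\epsilon^4,\qquad \lambda^{q+1}\le\epsilon^5,\qquad \lambda\le h. \tag{3.6}$$

Given $a$, $j$ and a cell, let $Z$ be the set of $u\in Q$ such that

$$\|\nabla P(u)\|\le\sqrt\omega,\qquad P(u)\ge f(a)-2D,\qquad P(u)+\tfrac\epsilon4\|\Pi(u)-\iota(a)\|\le f(a)+\epsilon^3. \tag{3.7}$$

The last two conditions and (3.5) imply $\rho(\psi(u),a)\le CD/\epsilon$. Hence

$$\operatorname{diam}Z\le C\varrho. \tag{3.8}$$

**Definition 3.1** A point $u\in Z$ is *passable* if there is a polynomial curve $\gamma:[0,1]\to\mathbb R^d$ of degree at most $q$ such that $\gamma(0)=u$, $\gamma(1)\in Z$ and, on $[0,1]$,

$$\|\gamma^{(i)}\|\le\varrho\lambda^i\qquad(1\le i\le n+1), \tag{3.9}$$

$$(P\circ\gamma)'\le-3\omega,\qquad \|\nabla P\circ\gamma\|\le2\sqrt\omega,\qquad \|(\nabla P\circ\gamma)'\|\le\sqrt\omega. \tag{3.10}$$

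The other points of $Z$ are *blocked*.

By (3.6) and (3.9), such a curve stays in $3Q$. It defines a *subspace step* from $x=\psi(u)$ as follows. Put $\zeta=R_x^{-1}\circ\psi\circ\gamma$, and let $\xi$ be the polynomial of degree at most $n$ that interpolates $\zeta$ at $0,1/n,\dots,1$. Since $\zeta(0)=0$, the path $\xi$ lies in

$$\mathcal S=\operatorname{span}\{\zeta(1/n),\zeta(2/n),\dots,\zeta(1)\}.$$

Thus $(\mathcal S,\xi)$ is an $n$-step from $x$ to $\psi(\gamma(1))$. For $n=1$, the path is a straight segment.

---

**Algorithm 1** Recursive subspace method

**Input:** $x_0\in\mathcal M$ and a tolerance $\epsilon$.

**Main loop:** Starting from $x=x_0$, repeat $x\leftarrow\mathrm{Descend}(x,0)$. Stop the whole computation as soon as any iterate, including $x_0$, is $\epsilon$-stationary.

**Procedure** $\mathrm{Descend}(a,j)$:

- **Step 1.** If $j=3J$, take the gradient step and return $G(a)$.
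- **Step 2.** Set $x\leftarrow\mathrm{Descend}(a,j+1)$.
- **Step 3.** If $f(x)\le f(a)-D_j$, return $x$.
- **Step 4.** Choose a cell and $u\in Q$ with $\psi(u)=x$.
  - (a) If $u\notin Z$, set $x\leftarrow G(x)$.
  - (b) If $u$ is passable, take the subspace step to $x'=\psi(\gamma(1))$, and then set $x\leftarrow G(x')$.
  - (c) If $u$ is blocked, set $x\leftarrow\mathrm{Descend}(x,j+1)$.
- **Step 5.** Go to Step 3.

---

Each step uses a bounded number of values of $f$ and $\operatorname{grad}f$. Passability is a semialgebraic feasibility problem whose size does not depend on $\epsilon$.

## 4 Complexity analysis

### 4.1 Upper bounds

We first show that blocked points have few function values.

**Lemma 4.1** *Fix $a$, $j<3J$ and a cell, and let $B$ be the set of blocked points. Then $P(B)$ can be covered by $C$ intervals of length $D'$.*

*Proof* Passability is a first-order condition: there exist coefficients of $\gamma$ such that the stated conditions hold for all $t\in[0,1]$. Regard $Q$, the coefficients of $P$ and $\Pi$, and all the numbers in (3.7), (3.9) and (3.10) as parameters. The pairs $(B,P)$ then belong to one semialgebraic family, so Lemma 2.1 applies with a uniform constant.

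It suffices to show that each interval $I$ of that lemma has length less than $KD'$, for a sufficiently large constant $K\ge24$. Suppose that $|I|\ge KD'$, and let $v$ be the midpoint of $I$. Define

$$\vartheta(t)=\theta(v-4\omega t),\qquad t\in[0,1].$$

The argument of $\theta$ stays in the middle third of $I$, and $4\omega/|I|\le4\lambda/K$. By (2.1), (3.7) and (3.8),

$$\|\vartheta^{(i)}\|\le\frac CK\varrho\lambda^i\qquad(1\le i\le q+1),$$

$$(P\circ\vartheta)'=-4\omega,\qquad \|\nabla P\circ\vartheta\|\le\sqrt\omega,\qquad \|(\nabla P\circ\vartheta)'\|\le\frac CK\lambda\sqrt\omega.$$

Let $\gamma$ be the polynomial of degree at most $q$ that interpolates $\vartheta$ at $0,1/q,\dots,1$. Then $\gamma(0)=\theta(v)$, $\gamma(1)\in Z$, and

$$\|\gamma-\vartheta\|_{C^q}\le C\sup\|\vartheta^{(q+1)}\|\le\frac CK\varrho\lambda^{q+1}.$$

For large $K$, this gives (3.9). By (3.5) and (3.6), replacing $\vartheta$ by $\gamma$ changes each quantity in (3.10) by $O(\epsilon^5)=o(\omega)$. Hence (3.10) also holds. The point $\theta(v)$ is therefore passable, which contradicts $\theta(v)\in B$. □

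Next we estimate the effect of flattening the curve into a subspace.

**Lemma 4.2** *A subspace step from $x$ to $x'$ satisfies*

$$f(x)-f(x')\ge2\omega\ge c\|\operatorname{grad}f(x)\|^2, \tag{4.1}$$

$$f(x')+\tfrac\epsilon4\rho(x',a)\le f(a)+2\epsilon^3. \tag{4.2}$$

*If $\alpha=1/(2n+1)$, then $f$ decreases along its track. If $\alpha=1/(2n+2)$, then $f\le f(x)+D'$ along its track.*

*Proof* By (3.5), (3.6) and (3.10),

$$(F\circ\gamma)'\le-2\omega,\qquad \|\nabla F\circ\gamma\|+\|(\nabla F\circ\gamma)'\|\le C\sqrt\omega. \tag{4.3}$$

This proves (4.1). Inequality (4.2) follows from $\gamma(1)\in Z$ and (3.5).

Put $e=\varrho\lambda^{n+1}$. The maps $R_x^{-1}\circ\psi$ and their inverses have uniformly bounded derivatives near $u$ and $0$, respectively. Since $\varrho\le1$, the chain rule and (3.9) give $\|\zeta^{(n+1)}\|\le Ce$. Therefore $\|\xi-\zeta\|_{C^1}\le Ce$.

Let $\tilde\gamma=\psi^{-1}\circ R_x\circ\xi$ be the track in coordinates, and let $w=\tilde\gamma-\gamma$. Then $\|w\|_{C^1}\le Ce$, and

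$$\nabla F(\tilde\gamma)=\nabla F(\gamma)+\nabla^2F(\gamma)w+O(e^2).$$

Take the inner product with $\gamma'+w'$. The symmetry of the Hessian and (4.3) give

$$\begin{aligned}
(F\circ\tilde\gamma)'&=(F\circ\gamma)'+\langle\nabla F\circ\gamma,w'\rangle+\langle(\nabla F\circ\gamma)',w\rangle+O(e^2)\\
&\le-2\omega+C\sqrt\omega\,e+Ce^2\le-\omega+Ce^2.
\end{aligned} \tag{4.4}$$

Note that $\varrho^2\le D/\epsilon$. If $\alpha=1/(2n+1)$, then

$$\frac{e^2}{\omega}\le\frac{\lambda^{2n+1}}{\sigma\epsilon}=\sigma^{2n},$$

so the right-hand side of (4.4) is negative for small $\epsilon$. If $\alpha=1/(2n+2)$, then $e^2\le D\sigma^{2n+2}=o(D')$, and integration of (4.4) completes the proof. □

**Theorem 4.1** *Let $\mathcal M$ be compact, and suppose that (3.1) and Assumption 3.1 hold. For every $x_0$ and all sufficiently small $\epsilon$, Algorithm 1 reaches an $\epsilon$-stationary point by a confined run of $n$-steps of length*

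$$N\le C\epsilon^{-\alpha-\eta}.$$

*If $\alpha=1/(2n+1)$, this is a descent run. More precisely, $f$ is nonincreasing along every track, and $\delta_k\ge\tau\|g_k\|^2$ for a constant $\tau>0$. The constants and the threshold for $\epsilon$ depend only on $\mathcal M,R,n,J,r,\Lambda$.*

*Proof* We prove the following assertions by downward induction on $j$. A call $\mathrm{Descend}(a,j)$ takes at most a finite number $T_j$ of steps, and all its tracks lie in $\{f\le f(a)\}$. Unless the computation stops, it returns a point $x$ with

$$x\preceq a,\qquad f(x)\le f(a)-D_j.$$

For $j=3J$ we have $D_j=\epsilon^3$, so (3.4) gives these assertions with $T_{3J}=1$.

Let $j<3J$. After Step 2,

$$x\preceq a,\qquad f(x)\le f(a)-D'. \tag{4.5}$$

Cases (a) and (c) preserve (4.5) by transitivity. Case (b) preserves it by (4.1), (4.2) and (3.4), because $2\epsilon^3\le\epsilon^2/(4L)$. By (4.5), Lemma 4.2 and the induction hypothesis, all tracks stay in $\{f\le f(a)\}$.

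Whenever Step 4 is entered, $f(x)>f(a)-D$. Together with (4.5) and (3.5), this shows that $u$ satisfies the last two conditions in (3.7). Thus case (a) occurs only if $\|\nabla P(u)\|>\sqrt\omega$, and then (3.3) gives a decrease of at least $c\omega$. Cases (b) and (c) also lower $f$ by at least $\omega$. The number of passes through Step 4 is therefore at most

$$1+\frac{D}{c\omega}\le\frac{C}{\lambda\sigma}=C\epsilon^{-\alpha-2/J}.$$

Now consider the points at which case (c) occurs during this call. Their function values differ pairwise by at least $D'$. For a fixed cell, their values under $P$ differ by at least $D'/2$, and the blocked set does not change during the call. By Lemma 4.1, each cell contains at most $C$ of these points. Including Step 2, we obtain

$$T_j\le C\epsilon^{-\alpha-2/J}+Ch^{-d}T_{j+1}.$$

This completes the induction. By (3.1),

$$T_0\le C\epsilon^{-\alpha-2/J}h^{-3Jd}\le C\epsilon^{-\alpha-2/J-15Jd/(r-2)}\le C\epsilon^{-\alpha-\eta}.$$

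Each completed call at level $0$ lowers $f$ by at least $1$, so the main loop makes at most $2\Lambda+1$ calls. The assertions for $\alpha=1/(2n+1)$ follow from (3.3) and Lemma 4.2. □

### 4.2 Lower bounds

Let $n<d$. Fix $\bar x\in\mathcal M$, identify $T_{\bar x}\mathcal M$ with $\mathbb R^d$, and define local coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ by

$$\Psi(t,y)=R_{\bar x}\big(t,\ y_1+t^2,\dots,y_n+t^{n+1},\ y_{n+1},\dots,y_{d-1}\big).$$

Put $\Theta_x=R_x^{-1}\circ\Psi$. We shall use the following property, for $x=\Psi(t_0,y_0)$:

$$\partial_t^i\Theta_x(t_0,0),\quad 1\le i\le n+1,\quad\text{are uniformly linearly independent.} \tag{4.6}$$

These vectors are independent at $x=\bar x$. By continuity, (4.6) holds for $t_0$ in an interval $I_0=[0,t_*]$ and all small $y_0$.

On a fixed neighborhood of $I_0\times\{0\}$, we consider functions of the form

$$f(\Psi(t,y))=\|y\|^2+H(t),\qquad H'\le0,\qquad |H'|,|H''|\le b. \tag{4.7}$$

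Here $H$ is smooth and $b>0$ is a small constant depending only on $\mathcal M,R,\Psi,n$. A fixed cutoff extends $f$ to $\mathcal M$. Other constants in this subsection may also depend on $\tau$, but not on $H$. We call a family of maps *uniformly smooth* if its derivatives of each order have a common bound.

We use an elementary fact. Suppose that $w$ is uniformly smooth and $\max_{1\le i\le p}|w^{(i)}(t_0)|\ge c$. Then, on any sufficiently short interval of length $\ell$ with endpoint $t_0$,

$$\operatorname{osc}w\ge c'\ell^p. \tag{4.8}$$

Indeed, this holds for the Taylor polynomial of degree $p$ by equivalence of norms on polynomials, and the remainder is $O(\ell^{p+1})$.

**Lemma 4.3** *Consider an $n$-step from $x=\Psi(t_0,y_0)$, with $t_0\in I_0$. Suppose that an initial arc of its track satisfies $\|y\|\le b$ and $|t-t_0|\le\ell\le b$, with $|t-t_0|=\ell$ at its end. If $b$ is sufficiently small, then*

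$$\ell^{n+1}\le C\max_{\rm arc}\|y\|. \tag{4.9}$$

*If the step belongs to a descent run, has decrease $\delta$, and $|H'|\le\mu$ along the arc, then*

$$\ell^{2n+2}\le C(\delta+\mu\ell). \tag{4.10}$$

*Proof* We may assume $\ell>0$. Let $\mathcal S$ be the subspace of the step. Along the arc, the path $\xi$ equals $\Theta_x(t,y)$, by continuity and local invertibility of $R_x$.

Since $\dim\mathcal S\le n$, the span of the vectors in (4.6) contains a unit vector $\nu\perp\mathcal S$. The function $z(t)=\langle\nu,\Theta_x(t,0)\rangle$ satisfies

$$\max_{1\le i\le n+1}|z^{(i)}(t_0)|\ge c. \tag{4.11}$$

Integration in $y$ gives a uniformly smooth vector function $V$ such that

$$z(t)=\langle V(t,y),y\rangle\quad\text{whenever }\Theta_x(t,y)\in\mathcal S. \tag{4.12}$$

The values of $t$ along the arc cover an interval $I$ of length $\ell$ with endpoint $t_0$. Now (4.8), (4.11) and (4.12) give (4.9).

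For (4.10), suppose first that (D1) holds. We have $\Delta\ge c\ell$ and $\|g\|\ge c\|y_0\|$. If $\|g\|\ge\Delta$, then $\delta\ge c\ell^2$, which suffices. Otherwise $\|y_0\|^2\le C\delta$. Since the track stays in $\{f\le f(x)\}$, we have $\|y\|^2\le\|y_0\|^2+\mu\ell$ on the arc, and (4.9) gives (4.10).

Suppose now that (D2) or (D3) holds. Let $\varphi=f\circ R_x|_{\mathcal S}$. Let $\mathcal C$ be the component in (D2), or the image of $\xi$ in (D3). In both cases,

$$\varphi(0)-\delta/\tau\le\varphi\le\varphi(0)\quad\text{on }\mathcal C. \tag{4.13}$$

Write $(t(s),y(s))=\Theta_x^{-1}(s)$. There is a uniform $c_0>0$ such that

$$|\mathrm Dt(0)s|+\|\mathrm Dy(0)s\|\ge2c_0\|s\|.$$

*Case 1: $\|\mathrm Dy(0)s\|\ge c_0\|s\|$ for all $s\in\mathcal S$.* On the ball of radius $Cb$ in $\mathcal S$, the Hessian of $\varphi$ differs by $O(b)$ from the quadratic form $2\|\mathrm Dy(0)s\|^2$. Hence $\varphi$ is uniformly strongly convex there when $b$ is small.

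Let $s\in\mathcal S$ correspond to the end of the arc. Then $\|s\|\ge c\ell$ and $\varphi(s)\le\varphi(0)$. The segment $[0,s]$ lies in $\mathcal C$, and $\varphi(s/2)\le\varphi(0)-c\ell^2$. By (4.13), $\delta\ge c\ell^2$.

*Case 2: otherwise.* Some unit vector $s\in\mathcal S$ satisfies $|\mathrm Dt(0)s|\ge c_0$. Thus $\mathcal S$ has uniformly smooth local coordinates $(t,v)$, with the origin at $(t_0,0)$. In these coordinates $y=Y(t,v)$, and $\partial_vY$ is uniformly injective.

On a fixed small neighborhood of $(t_0,0)$, the function $v\mapsto\|Y(t,v)\|^2$ is therefore uniformly strongly convex. For $|t-t_0|\le b$, its gradient at $v=0$ is $O(b)$. For small $b$ it has an interior minimizer $v_*(t)$, which is uniformly smooth by the implicit function theorem. Put $y_*(t)=Y(t,v_*(t))$. Then $\|y_*(t_0)\|\le b$. If $\dim\mathcal S=1$, there is no variable $v$, and $y_*=Y$.

For $t\in I$, take a point $(t,v)$ of the arc. The function $\varphi$ is nonincreasing along the coordinate segment from this point to $(t,v_*(t))$. Hence $(t,v_*(t))\in\mathcal C$, and (4.13) yields

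$$\operatorname{osc}_I\|y_*\|^2\le\delta/\tau+\mu\ell. \tag{4.14}$$

On the other hand, (4.11) and (4.12) imply $\max_{0\le i\le n+1}\|y_*^{(i)}(t_0)\|\ge c$. We claim that, for small $b$,

$$\max_{1\le i\le2n+2}\big|(\|y_*\|^2)^{(i)}(t_0)\big|\ge c. \tag{4.15}$$

The jets of order $2n+2$ that satisfy our uniform upper and lower bounds form a compact set. If such a jet has value zero, its first nonzero derivative has some order $i$ with $1\le i\le n+1$. The derivative of order $2i$ of its squared norm is then nonzero. Compactness gives (4.15) for all such jets with sufficiently small value.

Finally, (4.8), (4.14) and (4.15) give (4.10). □

**Lemma 4.4** *There are constants $K,E_0,C_0>0$ with the following property. Let $f$ satisfy (4.7). Suppose that*

$$K\epsilon\le-H'\le\mu\quad\text{on }[t_0,t_1]\subset I_0,\qquad T=t_1-t_0,\qquad \mu T\le E_0.$$

*Every confined run from $\Psi(t_0,0)$ to an $\epsilon$-stationary point has length*

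$$N\ge cT(\mu T)^{-1/(2n+2)}. \tag{4.16}$$

*If it is a descent run and $C_0(\mu T)^{1/(2n+2)}\le T/2$, then*

$$N\ge cT\mu^{-1/(2n+1)}. \tag{4.17}$$

*Proof* Take $K>\sup\|\partial_t\Psi\|$ and $E_0\le b^2$. Until the concatenated tracks first reach $t=t_1$, confinement keeps them in the set

$$t_0\le t\le t_1,\qquad \|y\|^2\le H(t_0)-H(t)\le\mu T.$$

On this set, $\|\operatorname{grad}f\|\ge|H'|/\|\partial_t\Psi\|>\epsilon$. The tracks must therefore reach $t=t_1$. Truncate the run at the first such time.

Let $\ell_k$ be the largest value of $|t-t(x_k)|$ on the $k$th track of the truncated run. Then $\sum_k\ell_k\ge T$. Applying (4.9) to an initial arc gives

$$\min\{\ell_k,b\}\le C_0(\mu T)^{1/(2n+2)}.$$

For small $E_0$, the right-hand side is less than $b$, so it bounds $\ell_k$. This proves (4.16).

For a descent run, omit the last, possibly truncated, step. The remaining steps satisfy $\sum\ell_k\ge T/2$ and $\sum\delta_k\le\mu T$. By (4.10),

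$$\ell_k\le C\big(\delta_k^{1/(2n+2)}+\mu^{1/(2n+1)}\big).$$

Hölder's inequality gives

$$T\le C\big(N^{(2n+1)/(2n+2)}(\mu T)^{1/(2n+2)}+N\mu^{1/(2n+1)}\big).$$

One of the two terms in parentheses is at least $cT$, and either alternative implies (4.17). □

**Theorem 4.2** *Let $\mathcal M$ be any compact Riemannian manifold of dimension $d$, let $R$ be any smooth retraction, and let $1\le n<d$. There are a point $x_0$ and functions $f_\epsilon$, bounded in every $C^r$ norm uniformly in $\epsilon$, such that the following hold for small $\epsilon$.*

1. *Every confined run of $n$-steps from $x_0$ to an $\epsilon$-stationary point of $f_\epsilon$ has length at least $c\,\epsilon^{-1/(2n+2)}$.*
2. *Every such descent run with parameter $\tau$ has length at least $c_\tau\epsilon^{-1/(2n+1)}$.*

*Both bounds, divided by $\log^2(1/\epsilon)$, also hold for one fixed $f\in C^\infty(\mathcal M)$, with a starting point that depends on $\epsilon$.*

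*Proof* For the family $f_\epsilon$, apply Lemma 4.4 with $H(t)=-K\epsilon t$, $[t_0,t_1]=I_0$ and $\mu=K\epsilon$.

For the fixed function, take $H(t)=b'\exp(-1/(t_*-t))$ for $t<t_*$, and $H(t)=0$ otherwise. Choose $b'>0$ so that (4.7) holds. Let $s\in(0,1/4)$ solve

$$b's^{-2}e^{-1/s}=K\epsilon.$$

Then $s$ is of order $1/\log(1/\epsilon)$. Set $t_1=t_*-s$ and $t_0=t_1-s^2$. On $[t_0,t_1]$ we have $K\epsilon\le-H'\le3K\epsilon$. Lemma 4.4 applies with $\mu=3K\epsilon$ and $T=s^2$, and gives both bounds. □

Theorems 4.1 and 4.2 establish the first two rows of the table in Sect. 1.

### 4.3 The Euclidean case

**Theorem 4.3** *Let $\mathcal M=\mathbb R^d$ and $R_x(s)=x+s$.*

1. *Let $r$ satisfy (3.1), and suppose that $\|f\|_{C^r(\mathbb R^d)}\le\Lambda$. There is $\tau>0$ such that, for every $x_0$ and all small $\epsilon$, some descent run of $n$-steps with parameter $\tau$ reaches an $\epsilon$-stationary point within $C\epsilon^{-(2n+2)/(2n+1)-\eta}$ steps.*
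2. *If $d\ge n+2$, there are a point $x_0$ and functions $f_\epsilon$, uniformly bounded in every $C^r(\mathbb R^d)$ norm, with the following property. For every $\tau$ and all small $\epsilon$, each descent run with parameter $\tau$ from $x_0$ to an $\epsilon$-stationary point has length at least $c_\tau\epsilon^{-(2n+2)/(2n+1)}$.*

*Proof* For part 1, take $\alpha=1/(2n+1)$, let $\psi$ and $\iota$ be the identity, and use a grid of side $h$ on $\mathbb R^d$. Repeatedly call $\mathrm{Descend}(x,J)$.

At each level $j\ge J$ we have $D_j\le\epsilon$. By (4.5), Step 4 is then entered only at points within distance $4$ of $a$. Each call therefore uses at most $Ch^{-d}$ cells in that step. The proof of Theorem 4.1 applies and gives $T_J\le C\epsilon^{-\alpha-\eta}$. Each completed call lowers $f$ by at least $\epsilon$, so at most $1+2\Lambda/\epsilon$ calls are made.

For part 2, put $k=\lceil n/2\rceil$ and define

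$$\Gamma(t)=(\cos t,\sin t,\dots,\cos kt,\sin kt,0,\dots,0)\in\mathbb R^{d-1},\qquad \Psi(t,y)=(t,y+\Gamma(t)).$$

A linear relation among $\Gamma''(t),\dots,\Gamma^{(n+1)}(t)$ gives a polynomial of degree at most $n-1$ with the $2k\ge n$ roots $\pm\mathrm i,\dots,\pm k\mathrm i$. The relation must therefore be trivial, and (4.6) follows. By periodicity, Lemmas 4.3 and 4.4 hold with $I_0=\mathbb R$ and uniform constants.

Choose a smooth function $\chi$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Choose a smooth nonincreasing function $H_0$ that equals $-t$ on $[0,1]$ and whose derivative has compact support. Set

$$f_\epsilon(\Psi(t,y))=\chi(\|y\|^2)+E_0H_0(K\epsilon t/E_0).$$

This family is bounded in every $C^r$ norm. Apply (4.17) with $t_0=0$, $\mu=K\epsilon$ and $T=E_0/(K\epsilon)$. □

## 5 Consequences and limitations

**Line searches.** Consider any method for which $f$ is nonincreasing along each search segment, whatever its search directions. It needs $\Omega(\epsilon^{-1/3})$ steps in the worst case on every compact manifold of dimension at least two, and $\Omega(\epsilon^{-4/3})$ steps on $\mathbb R^d$ for $d\ge3$. Neither exponent can be increased. Regularization of order $p\ge4$ has a smaller Euclidean exponent [4]. Hence, on the functions of Theorem 4.3(2) with $n=1$ and small $\epsilon$, the objective must increase somewhere along the segments joining its iterates.

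**Limited memory.** A descent run in subspaces of the size used in [17] needs $\Omega(\epsilon^{-1/(4m+3)})$ steps in the worst case when $d\ge2m+2$. Changing the stored vectors, the transport or the model cannot remove this bound. Conversely, each additional well-chosen direction strictly improves the optimal exponent as long as the subspace dimension stays below $d$.

**The Brockett cost.** Theorem 4.1 applies to the Brockett cost on the Stiefel manifold, the first test problem of [17]. Its constants depend on the dimensions and on a norm bound for the data, but not on eigenvalue gaps.

**Limitations.** The lower bounds count subspace steps and are not oracle lower bounds. A method that tests only the endpoint of a step, as the trust region method of [17] does, may cross a ridge. The bounds apply to its runs only when Definition 2.2 is satisfied.

Algorithm 1 establishes the optimal exponents, but it is not intended for large-scale computation. It uses polynomial models of high degree, and our constants grow rapidly with $d$ and $1/\eta$. We have not shown that the factor $\epsilon^{-\eta}$ can be removed, or that subspaces built only from stored steps and gradients can attain these exponents.
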